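# Delay-independent convergence of asynchronous randomized Gauss–Seidel in distributed memory: Sharp thresholds and the order of message delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed memory, a node running asynchronous randomized Gauss–Seidel (RGS) always has current values of its own unknowns. We ask when this allows one fixed relaxation parameter to work for every bounded delay. The answer depends on the spectral radius $q$ of block Jacobi, on the condition number $\kappa$ of the block diagonal, and on the order in which updates arrive. The threshold for $q$ is $1$ under constant latency and $\Theta(1/\log\log\kappa)$ under first-in-first-out delivery. It is $\Theta(1/\sqrt{\log\kappa})$ if updates may overtake each other, and $0$ in the unrestricted model of Carson and Ma. In the three positive cases we prove iteration bounds that are additive in the delay. The matching counterexamples for the two logarithmic thresholds use only two nodes.

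## 1 Introduction

Let $Ax=b$ be a symmetric positive definite (SPD) system whose rows are distributed over several nodes. In an asynchronous method, each node relaxes its own unknowns using whatever remote information has reached it. Delays are hard to predict, so one would like to choose the relaxation parameter $\beta$ without knowing them.

The classical results of this kind, for chaotic relaxation [5] and two-stage methods [6], rest on entrywise or max-norm contraction conditions. Randomization extends the theory to all SPD matrices. Avron, Druinsky and Gupta [1] did this in shared memory, building on [11], and Hannah and Yin [9] treated general fixed-point iterations. In both works the step size decreases as the delays grow. Wu et al. [14] avoid this by changing the update, overwriting a block with a value computed entirely from an old snapshot.

The closest work is that of Carson and Ma [4], whose model distinguishes current local data from stale remote data. They prove linear convergence when
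$$2-\beta-2\beta\bigl(\sqrt{\rho\tau}+\rho\tau\bigr)>0,$$
where $\tau$ bounds the delay and $\rho$ measures the coupling between nodes. The admissible $\beta$ therefore tends to zero as $\tau$ grows, however weak the coupling.

Their model suggests a question that has no shared memory counterpart: *can the current local data stabilize the iteration against all delays at once?* We show that this depends on the order of delivery, which a delay bound does not record, and we determine the threshold for four nested delivery rules. Its value for first-in-first-out delivery is doubly logarithmic. To our knowledge the two intermediate thresholds are new, in both directions.

Several tools come from elsewhere. The constant latency bound adapts the classical Lyapunov–Krasovskii argument [8]. That variable delays can destabilize a system is known in control theory [12]. The first-in-first-out analysis uses a norm studied by Bergh and Peetre [3] and by Pisier and Xu [13]. Lemma 1 is a quantitative form of the nearly Hilbertian behavior found in [13], and we prove it directly. Our counterexamples draw on the failure of endpoint maximal regularity [2, 7] and on the logarithmic norm of triangular truncation [10].

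Section 2 recalls the block Jacobi splitting, and Section 3 describes the model. Section 4 states and proves the results. Section 5 discusses the roles of the partition and the delay, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the 2-norm, $\|\cdot\|_A$ is the $A$-norm, $\kappa(\cdot)$ is the condition number, and $I_i$ is the $i$-th coordinate vector. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 The block Jacobi splitting

After a symmetric diagonal scaling, we may assume that $A\in\mathbb R^{n\times n}$ has unit diagonal. Partition the indices among at least two nodes, each owning at least one index. Write $A=D+N$, where $D$ is the block diagonal part, and set
$$C:=-D^{-1/2}ND^{-1/2},\qquad q:=\|C\|.$$
Then $q$ is the spectral radius of the block Jacobi iteration matrix $-D^{-1}N$. We have $I-C\succ0$ and $\|D\|\le n-1$.

The *communication graph* joins two nodes when the corresponding block of $N$ is nonzero. Suppose it is bipartite, as it is for two nodes or for a block tridiagonal matrix. Changing signs on one side then fixes $D$ and maps $N$ to $-N$. Hence $D-N$ is similar to $A$, the spectrum of $C$ is symmetric, and $q<1$.

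## 3 The asynchronous model and four delivery rules

Let $e_j=x^\star-x^{(j)}$ be the error after $j$ updates. The directions $d_j$ are independent and uniform on $\{I_1,\dots,I_n\}$. The distributed memory model of [4] is
$$e_{j+1}=e_j-u_j,\qquad u_j=\beta d_jd_j^\top g_j,\qquad g_j=De_j+N\Bigl(e_0-\sum_{k\in\Phi_j}u_k\Bigr).\tag{1}$$
Here $\Phi_j\subseteq\{0,\dots,j-1\}$ lists the updates that are remotely visible at iteration $j$. The *schedule* $(\Phi_j)$ has delay at most $\tau$ if $\Phi_j$ contains every $k<j-\tau$. This differs from the convention of [4] by a shift of $\tau$ by one. We take the schedule to be deterministic. Random schedules independent of the directions follow by conditioning.

We consider four increasing classes of schedules with bounded delay.

- **Constant latency:** $\Phi_j=\{k:0\le k<j-\tau\}$.
- **Ordered** (first in, first out): $\Phi_j=\{k:0\le k<\sigma(j)\}$ with $\sigma$ nondecreasing.
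- **Persistent:** $\Phi_j\subseteq\Phi_{j+1}$. Updates may overtake each other, but they remain visible once delivered.
- **Arbitrary:** no further restriction, as in [4].

A partitioned matrix is *delay-independent* for a class if some $\beta\in(0,2)$ gives $\mathbb E\|e_j\|_A^2\to0$ for every $e_0$ and every schedule in the class. The *threshold* $q^\star(\kappa)$ of the class is the supremum of those $q_0$ for which all partitioned matrices with $\kappa(D)\le\kappa$ and $q\le q_0$ are delay-independent.

Put $h=\beta/n$, $G=hD$ and $Q=I-G$. In the variables $w_j=D^{1/2}e_j$, $v_j=D^{1/2}u_j$ and $r_j=D^{-1/2}g_j$, the iteration becomes
$$w_{j+1}=w_j-v_j,\qquad v_j=Gr_j+\xi_j,\qquad r_j=w_j-C\hat w_j,\qquad \hat w_j=w_0-\sum_{k\in\Phi_j}v_k.\tag{2}$$
Let $\mathcal F_j$ be generated by $d_0,\dots,d_{j-1}$. Since $D$ has unit diagonal,
$$\mathbb E[\xi_j\mid\mathcal F_j]=0,\qquad \mathbb E\bigl[\|\xi_j\|^2\mid\mathcal F_j\bigr]=r_j^\top(\beta G-G^2)r_j.\tag{3}$$
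In particular, the means satisfy (2) with $\xi=0$.

## 4 Convergence analysis

**Theorem 1.** *For $\kappa\ge16$, the thresholds are as follows.*

| Schedules | $q^\star(\kappa)$ |
|---|---|
| constant latency | $1$ |
| ordered | $\Theta(1/\log\log\kappa)$ |
| persistent | $\Theta(1/\sqrt{\log\kappa})$ |
| arbitrary | $0$ |

Theorem 1 follows from three more precise statements. Let $L$ be the number of intervals $[2^k\lambda_{\min}(D),2^{k+1}\lambda_{\min}(D))$, $k\ge0$, that contain an eigenvalue of $D$. Thus $L\le\min\{n,1+\log_2\kappa(D)\}$.

**Theorem 2.** *Let $0<\beta\le1$, and let the schedule have delay at most $\tau$. Suppose that either*

- *the schedule is persistent and $K:=\sqrt L$, or*
- *the schedule is ordered and $K:=84(1+\lceil\log_2L\rceil)$.*

*If $Kq\le10^{-5}$, then, with an absolute constant $c_0$,*
$$\mathbb E\|e_j\|_A^2\le c_0\,2^{-j/T}\|e_0\|_A^2,\qquad T=\tau+\Bigl\lceil\frac{2n}{\beta\lambda_{\min}(D)}\Bigr\rceil .$$

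**Theorem 3.** *For every $q_0\in(0,\frac12]$ there are two-node SPD matrices with $q\le q_0$ and the following properties.*

*(a) For the first, $n$ and $\log\kappa(D)$ are $O(q_0^{-2})$. For every $\beta\in(0,2)$, some persistent schedule with bounded delay and some $e_0$ make $\mathbb Ee_j$ unbounded.*

*(b) For the second, $\log n$ and $\log\log\kappa(D)$ are $O(q_0^{-1})$. The same conclusion holds with an ordered schedule.*

**Theorem 4.** *Let $N\neq0$ and $\tau\ge1$. In (a)–(c), assume constant latency $\tau$.*

*(a) If $q<1$ and $\beta\|D\|\le1$, then*
$$\mathbb E\|e_j\|^2\le\Bigl(1+\frac{3\tau}n\Bigr)\exp(-j/T)\,\|e_0\|^2,\qquad T=\frac{n}{\beta\lambda_*}+\frac{\tau}{1-q^2},$$
*where $\lambda_*=\min\{\lambda_{\min}(D+N),\lambda_{\min}(D-N)\}$.*

*(b) If $\beta\|D\|\le1$ and the communication graph is bipartite, then some $e_0$ satisfies*
$$\limsup_j\|\mathbb Ee_j\|^{1/j}\ge\max\{1-\beta\lambda_{\min}(A)/n,\ q^{1/\tau}\}.$$

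*(c) If $q>1$, then for every $\beta>0$ and all sufficiently large $\tau$, some $e_0$ makes $\mathbb Ee_j$ unbounded.*

*(d) If $\beta\tau\|N\|>2n$, then some schedule in the arbitrary class with delay at most $\tau$ and some $e_0$ make $\mathbb Ee_j$ unbounded.*

### 4.1 Discussion of the theorems

*Proof of Theorem 1.* By Jensen's inequality, an unbounded mean excludes mean-square convergence.

Theorem 4(a) gives $q^\star\ge1$ for constant latency. For the converse, apply Theorem 4(c) to three singleton nodes with all off-diagonal entries equal to $q/2$, where $1<q<2$. All four thresholds are therefore at most $1$.

Theorem 2 gives the lower bounds in the two middle rows. Theorem 3 gives the upper bounds for large $\kappa$, and $q^\star\le1$ covers bounded $\kappa$. The last row follows from Theorem 4(d). ∎

The same argument gives the thresholds in terms of the dimension: $\Theta(1/\log n)$ for ordered schedules and $\Theta(1/\sqrt n)$ for persistent ones.

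The counterexamples in Theorem 3 have two nodes and $q<1$. They converge under every constant latency by Theorem 4(a), so their divergence is caused entirely by variation in the delay.

### 4.2 Proof of Theorem 2

We regard (2) as a feedback loop that acts on the whole sequence of increments.

1. Step 1 finds a norm that delivery cannot increase.
2. Step 2 bounds the coupling $C$ in that norm.
3. Step 3 bounds the local relaxation.
4. Step 4 closes the deterministic loop.
5. Step 5 accounts for the random directions.

Let $P_1,\dots,P_L$ be the spectral projections of $D$ for the $L$ occupied dyadic intervals. On the range of $P_i$, the eigenvalues of $G$ lie in $[a_i,2a_i]\cap(0,1)$, with $a_i\ge h\lambda_{\min}(D)$.

Update $k$ arrives at time $\alpha(k)=\min\{j:k\in\Phi_j\}\in[k+1,k+\tau+1]$. For a sequence $f=(f_j)_{j\ge0}$ in $\mathbb R^n$, define the delivery operator by
$$(Rf)_j=\sum_{k:\alpha(k)=j}f_k.$$
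Write $z\delta_j$ for the sequence whose only nonzero term is $z$, at time $j$.

**Step 1: Norms that delivery cannot increase.** For finitely supported $f$, put $f(J)=\sum_{j\in J}f_j$. Let $V_m(f)$ be the maximum of $\sum_l\|f(J_l)\|$ over families of at most $m$ disjoint intervals, with $V_0=0$. Put $\nu_m(f)=V_m(f)/m$, and define
$$|f|_1=\sum_j\|f_j\|,\qquad |f|_*^2=\sum_{k\ge0}2^{-k}V_{2^k}(f)^2 .$$
The sequence $\nu_m(f)$ is nonincreasing, so
$$\sum_{m\ge1}\nu_m(f)^2\le|f|_*^2\le2\sum_{m\ge1}\nu_m(f)^2.\tag{4}$$
In any family of disjoint intervals, the $m$-th largest value of $\|f(J_l)\|$ is at most $\nu_m(f)$.

Let $|\cdot|$ denote $|\cdot|_1$ in the persistent case and $|\cdot|_*$ in the ordered case. Both norms have the following properties.

- **(N1)** $|Mf|\le\|M\|\,|f|$ for every matrix $M$. Shifts preserve the norm, and restriction to an interval does not increase it.
- **(N2)** $\sum_l\|f(J_l)\|^2\le|f|^2$ for disjoint intervals $J_l$, and $|z\delta_j|\le\sqrt2\|z\|$.
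- **(N3)** $|Rf|\le|f|$.

For $|\cdot|_*$, property (N2) follows from (4). Property (N3) holds because $(Rf)(J)=f(\alpha^{-1}J)$, and $\alpha^{-1}J$ is an interval when $\alpha$ is nondecreasing. The other assertions are immediate.

**Step 2: Bounding the coupling.** Define $[f]^2=\sum_{i=1}^L|P_if|^2$.

**Lemma 1.** $[Cf]\le Kq\,[f]$.

*Proof.* For $|\cdot|_1$, the Minkowski and Cauchy–Schwarz inequalities give $[f]\le|f|_1\le\sqrt L[f]$. The claim then follows from (N1).

For $|\cdot|_*$, put $\ell=\lceil\log_2L\rceil$. Since $59\sqrt2<84$, it suffices to prove
$$|f|_*\le(1+\sqrt\ell)\,[f],\qquad [f]\le59\sqrt{\ell+1}\,|f|_*.\tag{5}$$

*First inequality.* Let $m=2^k$. Put $s=2^{k-\ell}$ if $k\ge\ell$, and $s=0$ otherwise. Given $m$ disjoint intervals, separate for each $i$ the $s$ largest values of $\|P_if(J_l)\|$ from the others. Use the triangle inequality on the former, and orthogonality and Cauchy–Schwarz on the latter. This gives
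$$\frac{V_m(f)}{\sqrt m}\le\frac1{\sqrt m}\sum_iV_s(P_if)+\Bigl(\sum_i\sum_{s<l\le m}\nu_l(P_if)^2\Bigr)^{1/2}.$$
The first term vanishes if $s=0$. Otherwise it is at most $(\sum_iV_s(P_if)^2/s)^{1/2}$, because $Ls\le m$. Its $\ell^2$-norm in $k$ is therefore at most $[f]$.

A given index $l$ occurs in the second term only if $l\le2^k<2^\ell l$, which holds for $\ell$ values of $k$. By (4), that term has $\ell^2$-norm at most $\sqrt\ell\,[f]$.

*Second inequality.* Put $x(t)=\sum_{j<t}f_j$, $\varepsilon_k=\nu_{2^k}(f)$ and $\eta_k=2^{k/2}\varepsilon_k$, so that $\sum_k\eta_k^2=|f|_*^2$.

Define a step function $x_k$ that starts at $0$ and is reset to $x(t)$ whenever $x(t)$ differs from its current value by more than $\varepsilon_k$. There are fewer than $2^k$ resets, since otherwise $V_{2^k}(f)>2^k\varepsilon_k$. In particular $x_0=0$. Also $\sup_t\|x(t)-x_k(t)\|\le\varepsilon_k\to0$.

Thus $f=\sum_kf^k$, where $f^k$ is the increment sequence of $x_{k+1}-x_k$. This step function has at most $3\cdot2^k$ pieces, and its values $y_{k,t}$ on them satisfy
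$$\|y_{k,t}\|\le2\varepsilon_k,\qquad\sum_t\|y_{k,t}\|^2\le12\eta_k^2.$$
Among disjoint intervals with nonzero increments, each piece contains at most one left endpoint and one right endpoint. Hence $V_m(P_if^k)$ is at most twice the sum of the $m$ largest numbers $\|P_iy_{k,t}\|$.

Put $b_{k,d}^2=2^{-(k+d)}\sum_iV_{2^{k+d}}(P_if^k)^2$, with $b_{k,d}=0$ if $k<0$ or $k+d<0$. We obtain three bounds:
$$\sum_db_{k,d}^2\le384\,\eta_k^2,\qquad b_{k,d}\le12\cdot2^{-d/2}\eta_k,\qquad b_{k,d}\le4\cdot2^{(\ell+d)/2}\eta_k .$$
The first follows from (4) and Hardy's inequality $\sum_m(m^{-1}\sum_{t\le m}c_t)^2\le4\sum_tc_t^2$. The second is Cauchy–Schwarz over all pieces. The third uses $V_m(P_if^k)\le4m\varepsilon_k$.

By the triangle inequality, $[f]^2\le\sum_{k\ge0}(\sum_db_{k-d,d})^2$. By Cauchy–Schwarz and the first bound, the terms with $-\ell\le d\le0$ contribute at most $20\sqrt{\ell+1}\,|f|_*$ to $[f]$. By Minkowski and the other two bounds, the remaining terms contribute at most $16\sum_{d\ge1}2^{-d/2}|f|_*\le39|f|_*$. This proves (5). ∎

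**Step 3: Bounding the local relaxation.** Put $\omega=2^{1/T}$. For every $a\in[h\lambda_{\min}(D),1)$, the choice of $T$ gives
$$\omega^{-1}\ge1-a/2,\qquad\text{and hence}\qquad\omega(1-a)\le1-a/2.\tag{6}$$
Let $\mathcal B_s=[sT,(s+1)T)$, and let $\mathcal X$ be the Banach space of sequences with finite norm
$$\|f\|_{\mathcal X}^2=\sum_{s\ge0}2^s\,[f\mathbf 1_{\mathcal B_s}]^2.$$
Note that $\|f\|_{\mathcal X}^2=\sum_i\|P_if\|_{\mathcal X}^2$. Let $S$ be the forward shift, and define
$$W=\sum_{t\ge0}Q^tS^t,\qquad\mathcal E(r)^2=\sum_{j\ge0}\omega^jr_j^\top GQr_j.$$

**Lemma 2.** *On $\mathcal X$, the operators $C$, $R$ and $GW$ have norms at most $Kq$, $3$ and $12$, respectively. Moreover, $\mathcal E(Wf)\le32\|f\|_{\mathcal X}$.*

*Proof.* The bound for $C$ is Lemma 1. Since $T\ge\tau+1$, delivery maps $\mathcal B_s$ into $\mathcal B_s\cup\mathcal B_{s+1}$. By (N1) and (N3), $R$ has norm at most $1+\sqrt2\le3$. In the same way, $S^t$ has norm at most $3\omega^{t/2}$.

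For the remaining claims we may assume $f=P_if$. Write $a=a_i$. By (6),
$$\|GWf\|_{\mathcal X}\le\sum_{t\ge0}2a(1-a)^t\,3\omega^{t/2}\|f\|_{\mathcal X}\le12\|f\|_{\mathcal X}.$$

Extend $f$ by zero to negative times. Summing a geometric series gives
$$(Wf)_j=\sum_{t\ge1}GQ^{t-1}f\bigl((j-t,j]\bigr).$$
A window $(j-t,j]$ meets at most $2+t/T\le2\omega^t$ blocks, and if it meets $\mathcal B_s$ then $\omega^j\le2^{s+1}\omega^t$. The windows of length $t$ split into $t$ families of disjoint intervals. Hence (N2) gives
$$\sum_j\omega^j\bigl\|f\bigl((j-t,j]\bigr)\bigr\|^2\le4t\,\omega^{2t}\|f\|_{\mathcal X}^2.$$
Now use Minkowski's inequality, (6), $\omega\le2$, and $\sum_{t\ge1}\sqrt t(1-b)^{t-1}\le b^{-3/2}$. We obtain
$$\mathcal E(Wf)\le4(2a)^{3/2}\sum_{t\ge1}\sqrt t\,(1-a/2)^{t-1}\|f\|_{\mathcal X}\le32\|f\|_{\mathcal X}.\qquad∎$$

**Step 4: Closing the deterministic loop.** For a persistent schedule, (2) gives $r_j=Qr_{j-1}-\xi_{j-1}+C(Rv)_j$ for $j\ge1$. Thus
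$$r=W(r_0\delta_0-S\xi+CRv),\qquad v=Gr+\xi.\tag{7}$$

**Lemma 3.** *Consider (2) with deterministic data of either of two forms: $r_0=z$ and $\xi=0$, or $w_0=0$ and $\xi=z\delta_0$. Then*
$$\mathcal E(r)\le0.9\|z\|,\qquad\|w_j\|\le76\,\omega^{-j/2}\|z\|.$$

*Proof.* By (7), $v=v^0+GWCRv$, where $v^0=GW(z\delta_0)$ or $v^0=z\delta_0-GW(z\delta_1)$. Lemma 2 and (N2) give $\|v^0\|_{\mathcal X}\le19\|z\|$, and $GWCR$ has norm at most $36Kq\le\frac12$. The Neumann series therefore gives a solution with $\|v\|_{\mathcal X}\le38\|z\|$. It is the only solution, because the recursion is causal.

For an eigenvalue $a$ of $G$, (6) gives
$$\sum_{t\ge0}\omega^{t+1}a(1-a)^{2t+1}=\frac{a(1-a)}{\omega^{-1}-(1-a)^2}\le\frac{1-a}{3/2-a}\le\frac23.$$
Hence both $\mathcal E(W(z\delta_0))$ and $\mathcal E(W(z\delta_1))$ are at most $\sqrt{2/3}\,\|z\|$. By (7) and Lemma 2,
$$\mathcal E(r)\le\bigl(\sqrt{2/3}+32\cdot3\cdot38\,Kq\bigr)\|z\|\le0.9\|z\|.$$

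Since $v\in\mathcal X$, the sequences $w_j$ and $\hat w_j$ converge to a common limit $w_\infty$, and $r_j\to0$. Thus $(I-C)w_\infty=0$, so $w_\infty=0$ and $w_j=\sum_{k\ge j}v_k$. Applying (N2) on each block and then Cauchy–Schwarz gives $\|w_j\|\le2\omega^{-j/2}\|v\|_{\mathcal X}$. ∎

**Step 5: Accounting for the random directions.** By linearity, $r_j$ is the response to $w_0$ plus the responses to the individual impulses $\xi_k$, $k<j$. The same holds for $w_j$. Each response is a deterministic matrix applied to its input. The $\xi_k$ are martingale differences, so all cross terms vanish in expectation.

Lemma 3 applies to the impulse at time $k$ after shifting the time origin, because the shifted arrival map satisfies the same hypotheses. Put $X_m=\sum_{j\le m}\omega^j\,\mathbb E[r_j^\top GQr_j]$, which is finite. By (3) and $\beta\le1$, we have $\mathbb E\|\xi_k\|^2\le\mathbb E[r_k^\top GQr_k]$. Therefore
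$$X_m\le0.81\Bigl(\|r_0\|^2+\sum_{k<m}\omega^k\,\mathbb E\|\xi_k\|^2\Bigr)\le0.81\bigl(\|r_0\|^2+X_m\bigr).$$
It follows that $\sum_k\omega^k\,\mathbb E\|\xi_k\|^2\le5\|r_0\|^2$. The second estimate of Lemma 3 now gives
$$\mathbb E\|w_j\|^2\le6\cdot76^2\,\omega^{-j}\|r_0\|^2.$$
Finally, $\|e_j\|_A^2\le2\|w_j\|^2$ and $\|r_0\|^2\le2\|e_0\|_A^2$, since $0\prec I-C\preceq2I$. This proves Theorem 2. ∎

### 4.3 Proof of Theorem 3

We give each node widely separated time scales. Holding a remote value for a chosen length of time then updates a chosen set of fast modes and leaves the slower ones almost unchanged.

**Step 1: A family of two-node matrices.** Let $L\ge2$ be a power of two, let $H$ be a symmetric Hadamard matrix of order $L$, and put $U=H/\sqrt L$. For $\Gamma\ge2$, choose $\lambda_i$ proportional to $\Gamma^{-2i}$ with $\sum_{i=1}^L\lambda_i=L$. Given a symmetric $B$ with $\|B\|\le q_0$, set
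$$D_0=U\operatorname{diag}(\lambda_i)U,\qquad N_0=-D_0^{1/2}UBUD_0^{1/2},\qquad A=\begin{pmatrix}D_0&N_0\\N_0&D_0\end{pmatrix}.$$
Then $A$ is SPD with unit diagonal, $n=2L$, $q=\|B\|$ and $\kappa(D)=\Gamma^{2(L-1)}$.

If $w_0=(Uy_0,Uy_0)$, then $\mathbb Ew_j=(Uy_j,Uy_j)$, where
$$y_{j+1}=Qy_j+(I-Q)B\hat y_j,\qquad\hat y_j=y_0-\sum_{k\in\Phi_j}(y_k-y_{k+1}).\tag{8}$$
In this subsection $Q=I-\operatorname{diag}(a_i)$, with $a_i=\beta\lambda_i/(2L)\in(0,1)$.

Put $t_0=0$ and $t_i=\lceil\Gamma/a_i\rceil$, and let $\Pi_i$ project onto the first $i$ coordinates. For $i\ge1$,
$$(1-a_k)^{t_i}\le\Gamma^{-1-2(i-k)}\quad(k\le i),\qquad1-(1-a_k)^{t_i}\le2\Gamma^{1-2(k-i)}\quad(k>i).$$
Summing over $k$ gives the trace norm estimate
$$\|Q^{t_i}-(I-\Pi_i)\|_{\rm tr}\le4/\Gamma,\qquad0\le i\le L.\tag{9}$$

**Step 2: A persistent schedule.** Take $\Gamma=64$ and $B=q_0U$, and let $L$ be the least power of two with $q_0\sqrt L\ge3$.

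A cycle consists of $2L$ stages, labeled by $(i,s)\in\{1,\dots,L\}\times\{\pm1\}$ in a fixed order that starts with $(1,+1)$. Each stage has length $t_*>t_{L-1}$ and is divided into $L$ windows: $[t_{m-1},t_m)$ for $m<L$, and $[t_{L-1},t_*)$ for $m=L$. The updates made in window $m$ of stage $(i,s)$ are delivered at the start of stage $(m,sH_{mi})$ of the next cycle. This schedule is persistent, with delay at most $4Lt_*$.

Let $z_{i,s}$ be the sum of the increments $y_k-y_{k+1}$ delivered at stage $(i,s)$. Their delivery adds $Bz_{i,s}$ to the residual $y-B\hat y$. Between deliveries, each step multiplies the residual by $Q$.

The state $x$ at the start of a cycle consists of the residual before delivery and the vectors $z_{i,s}$. One cycle acts on it by a matrix $\mathcal M(t_*)$, which has a limit $\mathcal M_\infty$ as $t_*\to\infty$. On states with zero residual, $\mathcal M_\infty$ keeps the residual zero and acts by
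$$z'_{m,s'}=\sum_{(i,s):\,sH_{mi}=s'}E_mBz_{i,s}.$$
Here $E_m=Q^{t_{m-1}}-Q^{t_m}$ for $m<L$, and $E_L=Q^{t_{L-1}}$. These matrices are diagonal, and $\|E_m-I_mI_m^\top\|_{\rm tr}\le\frac18$ by (9).

Consider the convex cones
$$\mathcal K_{i,s}=\Bigl\{z:\ sz_i\ge2\sum_{k\ne i}|z_k|\Bigr\}.$$
For $z\in\mathcal K_{i,s}$, put $\theta=q_0|z_i|/\sqrt L$. Then $sH_{ki}(Bz)_k\in[\theta/2,3\theta/2]$ for every $k$. So the $m$-th entry of $sH_{mi}E_mBz$ is at least $\frac7{16}\theta$, while the moduli of its other entries sum to at most $\frac3{16}\theta$. Hence $E_mBz\in\mathcal K_{m,sH_{mi}}$.

Thus $\mathcal M_\infty$ preserves the conditions $z_{i,s}\in\mathcal K_{i,s}$. On such states it multiplies the functional $\sum_{i,s}s(z_{i,s})_i$ by at least $\frac7{16}q_0\sqrt L\ge\frac{21}{16}$.

Choose $y_0$ with $(I-B)y_0=BI_1$. The first cycle then runs exactly as it would from the state $x_0$ with $z_{1,+1}=I_1$ and all other components zero. We have shown that $\|\mathcal M_\infty^kx_0\|$ grows at least like $(21/16)^k$.

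Choose a circle centered at $0$, with radius in $(1,21/16)$, that avoids the spectrum of $\mathcal M_\infty$. The spectral projection for its exterior does not annihilate $x_0$. By continuity, the same holds for $\mathcal M(t_*)$ with some finite $t_*$. The states are then unbounded, and hence so is $y_j$. This proves (a).

**Step 3: An ordered schedule.** Let $L$ be the least power of two with $\ln L\ge3\pi/q_0$. Take $\Gamma=4L^7$, and define
$$B_{ik}=\frac{q_0}{\pi(i+k-L-\frac12)},\qquad B^\triangle_{ik}=B_{ik}\mathbf 1_{\{i+k>L\}}.$$
After reversing its columns, $B/q_0$ is a finite section of the Laurent matrix with coefficients $1/(\pi(m+\frac12))$. Its symbol is $\mathrm i\exp(-\mathrm i\theta/2)$ on $(0,2\pi)$, so $\|B\|\le q_0$. Also $\|B^\triangle\|\le\|B\|_F\le\sqrt L$. The Rayleigh quotient of the all-ones vector gives
$$\lambda_{\max}(B^\triangle)\ge\frac{q_0}{\pi L}\sum_{m=1}^L\frac{L+1-m}{m-\frac12}\ge\frac{q_0}\pi\ln L\ge3.$$

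The schedule alternates between two phases, starting with a recording phase in which $\hat y=y_0$.

- A *recording phase* lasts $t_L$ steps with $\hat y$ fixed. Write $b=B\hat y$, and write the starting iterate as $b-c$. After $t_l$ steps the iterate is $s_l=b-Q^{t_l}c$, for $0\le l\le L$.
- In the following *replay phase*, $\hat y=s_l$ is held for $t_{L-l}$ steps, successively for $l=0,\dots,L-1$. The next recording phase uses $\hat y=s_L$.

Earlier iterates are read in chronological order, so the schedule is ordered. Its delay is bounded.

Let $\mathcal M$ map $(b,c)$ to the corresponding pair $(b',c')$ of the next recording phase. Let $\mathcal M_0$ be the map obtained by replacing every $Q^{t_l}$ with $I-\Pi_l$. For $\mathcal M_0$ we have $s_L=b$, and coordinate $i$ leaves the replay phase with the value $(Bs_{L-i})_i$. Hence
$$b'=Bb,\qquad c'_i=\bigl(B(I-\Pi_{L-i})c\bigr)_i=(B^\triangle c)_i.$$
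Thus $\mathcal M_0=\operatorname{diag}(B,B^\triangle)$, which is symmetric.

To compare the two maps, let $\|(b,c)\|\le1$. By (9), each $s_l$ changes by at most $L^{-7}$. In the idealized replay, $\|Bs_l\|\le1$ and the iterate has norm at most $L+2$. Each of the $L$ holds therefore adds at most $(L+4)L^{-7}$ to the discrepancy. It follows that $\|\mathcal M-\mathcal M_0\|\le2L^{-5}$.

The matrix $\mathcal M_0^2$ has at most $2L$ eigenvalues, so some $\mu\in[2,3]$ is at distance at least $1/(4L)$ from all of them. Put $J=\mathcal M_0^2-\mu I$. Then $\|J\|\le L$, and
$$\mathcal M_0J\mathcal M_0-\mu J=J^2\succeq(4L)^{-2}I,\qquad\|\mathcal M^\top J\mathcal M-\mathcal M_0J\mathcal M_0\|\le6L^{-7/2}\le(4L)^{-2}.$$
Consequently $\mathcal M^\top J\mathcal M\succeq\mu J$.

Let $c$ be a unit eigenvector for $\lambda_{\max}(B^\triangle)$, and take $y_0=(B-I)^{-1}c$. The first pair is $x=(By_0,c)$, with $\|By_0\|\le1$. So $x^\top Jx\ge9-3\cdot2=3$, and
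$$(\mathcal M^kx)^\top J(\mathcal M^kx)\ge3\cdot2^k.$$
Hence $y_j$ is unbounded. Since $\log\kappa(D)=O(L\log L)$, this proves (b). ∎

### 4.4 Proof of Theorem 4

**(a)** Put $w_k=w_0$ for $k<0$, so that $\hat w_j=w_{j-\tau}$. We have $e_j^\top g_j=w_j^\top r_j$ and $\beta\|g_j\|^2\le\|r_j\|^2$. Therefore
$$\mathbb E\bigl[\|e_{j+1}\|^2\mid\mathcal F_j\bigr]=\|e_j\|^2-2h\,e_j^\top g_j+\beta h\|g_j\|^2\le\|e_j\|^2-h\|w_j\|^2+h\|Cw_{j-\tau}\|^2.$$
Let $\Sigma_j=w_j^\top(I-C^2)w_j$. The identity $2(I-C^2)^{-1}=(I-C)^{-1}+(I+C)^{-1}$ gives $\Sigma_j\ge\lambda_*\|e_j\|^2$. Also $\|Cw_j\|^2\le q^2\Sigma_j/(1-q^2)$.

With $\omega=\exp(1/T)$, define
$$Z_j=\|e_j\|^2+h\sum_{k=j-\tau}^{j-1}\omega^{k+\tau-j+1}\|Cw_k\|^2.$$
Then
$$\mathbb E[Z_{j+1}\mid\mathcal F_j]-\omega^{-1}Z_j\le h\Sigma_j\Bigl(\frac{1-\omega^{-1}}{h\lambda_*}+\frac{(\omega^\tau-1)q^2}{1-q^2}-1\Bigr).$$
We have $1-\omega^{-1}\le1/(T-\tau)$ and $\omega^\tau-1\le\tau/(T-\tau)$. Since $T-\tau=1/(h\lambda_*)+\tau q^2/(1-q^2)$, the right-hand side is nonpositive. Finally, $\omega^\tau\le3$ and $h\|D\|\le1/n$ give $Z_0\le(1+3\tau/n)\|e_0\|^2$.

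**(b) and (c)** The means $\bar u_j=\mathbb Eu_j$ satisfy $\bar u_{j+1}=Q\bar u_j-hN\bar u_{j-\tau}$, with $\bar u_k=0$ for $k<0$. Hence
$$\Delta(\zeta)\sum_j\bar u_j\zeta^j=hAe_0,\qquad\Delta(\zeta)=(1-\zeta)I+h\zeta(D+\zeta^\tau N).$$
Suppose $\Delta(\zeta_0)$ is singular. Since $A$ is invertible, the series has radius of convergence at most $|\zeta_0|$ for some $e_0$. As $\bar u_j=\mathbb Ee_j-\mathbb Ee_{j+1}$, this gives $\limsup_j\|\mathbb Ee_j\|^{1/j}\ge1/|\zeta_0|$.

For (b), note that $\Delta(\zeta)$ is symmetric for real $\zeta$, and $\Delta(1)\succ0$. It suffices to show that positive definiteness fails at each of two points.

- At $\zeta=q^{-1/\tau}$, test with a null vector of $D+N/q$.
- At $\zeta=(1-h\lambda_{\min}(A))^{-1}$, test with a unit eigenvector $x$ for $\lambda_{\min}(A)$. Here $x^\top Nx\le0$, because $\lambda_{\min}(D)\ge\lambda_{\min}(A)$. Thus $x^\top\Delta(\zeta)x\le0$.

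For (c), the relations $q>1$ and $I-C\succ0$ force $-q$ to be an eigenvalue of $C$. As $\tau\to\infty$, $\Delta(\exp(s/\tau))$ converges locally uniformly to $h(D+\exp(s)N)$. The determinant of this limit vanishes at $s=-\ln q+\mathrm i\pi$, but not at $s=0$. By Hurwitz's theorem, $\det\Delta$ has a zero in the open unit disk for all large $\tau$.

**(d)** Let $Nx=\nu x$ with $\|x\|=1$ and $|\nu|=\|N\|$, and take $e_0=A^{-1}x$. The numbers $\gamma_j=x^\top\mathbb Eu_j$ satisfy $\gamma_0=h$ and
$$\gamma_j=h\,x^\top A\,\mathbb Ee_j+h\nu\sum_{k<j,\ k\notin\Phi_j}\gamma_k.$$
The first term does not depend on $\Phi_j$. Among the last $\tau$ updates, we may omit either those with $\gamma_k>0$ or those with $\gamma_k<0$. One of the two choices gives
$$|\gamma_j|\ge\frac{h\|N\|}2\sum_{k=\max(0,j-\tau)}^{j-1}|\gamma_k|.$$
Making this choice at every step defines a deterministic schedule for which no $\gamma_j$ vanishes. The minimum of $|\gamma_j|$ over successive blocks of $\tau$ indices grows by a factor of at least $h\tau\|N\|/2>1$. ∎

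## 5 Discussion

### 5.1 Influence of the partition

For a bipartite communication graph, Theorem 4(a) applies to every SPD matrix, with $\lambda_*=\lambda_{\min}(A)$. If also $q\ge\frac12$, part (b) shows that the worst-case asymptotic number of updates per constant error reduction is
$$\Theta\Bigl(\frac{n}{\beta\lambda_{\min}(A)}+\frac{\tau}{1-q}\Bigr).$$
This is the usual RGS bound plus one latency for each block Jacobi iteration.

The quantity $1-q$ detects features of the partition that $\rho=\|N\|_1/n$ does not. Consider the five-point Laplacian on an $m\times m$ grid, divided into strips of width $s\ge2$. Then $\rho=1/(4n)$ for every $s$, and the bound of [4] gives at best order $m^2(n+\tau)$.

On a segment of $s$ grid points, the square of an endpoint value is at most $\frac2s\sum_kx_k^2+2s\sum_k(x_{k+1}-x_k)^2$. Summing over segments gives $x^\top Dx=O(m^2/s)\,x^\top Ax$, that is, $1/(1-q)=O(m^2/s)$. Under constant latency, $\beta=\frac12$ therefore gives order $m^2(n+\tau/s)$. The cost of the delay falls by a factor equal to the strip width.

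### 5.2 Influence of $\tau$ and $\beta$

As $\tau\to\infty$, the condition of [4] allows $\beta$ up to $(1+o(1))\,n/(\tau\|N\|_1)$. Theorem 4(d) shows that, for arbitrary schedules, this is optimal within a factor $2\|N\|_1/\|N\|+o(1)$ for every matrix with $N\ne0$.

This includes diagonally dominant matrices. There is no conflict with [5], where each value read is a past value of the corresponding unknown. A sum over an arbitrary subset of increments need not have that form.

### 5.3 Limitations

The constants in Theorem 2 have not been optimized and are too conservative for practical use. The matrices in Theorem 3 are extremely ill-conditioned, as Theorem 2 shows they must be when $q$ is small. We do not treat the boundary case $q=1$. As in [4], one schedule serves all nodes and is independent of the update directions.

## 6 Conclusions

Current local data can make asynchronous RGS converge for all bounded delays with one relaxation parameter, provided that delivery is suitably restricted. Under constant latency, convergence of block Jacobi is sufficient and, apart from the boundary case, necessary. Variable latency reduces the admissible coupling to order $1/\log\log\kappa(D)$, and reordering reduces it to order $1/\sqrt{\log\kappa(D)}$. If delivered updates may disappear from later reads, no nonzero coupling is admissible.
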